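# Exact dimension-free limits of acceleration by selected approximate subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pioon, Petrot and Nimana reported that a subgradient method for convex functional constraints can run faster with approximate subgradients than with exact ones. We determine the largest possible gain in the following oracle model. In round $n$, a method fixes some base points and then solves convex programs over the $\epsilon_n$-subdifferentials at these points. Only rounds are counted, and the error is measured at the best output point. For $L$-Lipschitz convex functions on a ball of radius $R$, the dimension-free minimax error after $N$ rounds is exactly the least $\delta\ge0$ such that
$$\sum_{n=1}^{N+1}\Big(\sqrt\delta+\sum_{j=n}^N\sqrt{\epsilon_j}\Big)^4\ge L^2R^2 .$$
The lower bound covers randomized parallel methods, in a dimension that grows only logarithmically with the number of oracle calls. With a small constant tolerance $\epsilon$, about $(5L^2R^2/\epsilon^2)^{1/5}$ rounds are necessary and sufficient to find an exact minimizer. With $\epsilon_n=\epsilon/(n+1)^b$, finite termination is possible if $b\le5/2$, whereas for $b>5/2$ and large $LR/\epsilon$ the minimax error is of order $N^{-1/2}$. The lower bound also holds for the objective gap plus the violation in problems with one functional constraint, provided that the positive part of the constraint is never queried with a tolerance exceeding its value. This proviso cannot be dropped.

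**Keywords:** approximate subgradient; oracle complexity; lower bound; finite termination; functional constraint

**Mathematics Subject Classification:** 65K05, 68Q25, 90C25

## 1. Introduction

Let $X_0\subset\mathbb R^k$ be a compact convex set, and let $\phi,g_1,\dots,g_m:\mathbb R^k\to\mathbb R$ be convex. Our starting point is the problem
$$\begin{aligned}&\text{minimize}&&\phi(\mathbf x),\\&\text{subject to}&&\mathbf x\in X:=\{\mathbf x\in X_0: g_i(\mathbf x)\le0,\ i=1,\dots,m\},\end{aligned}\tag{1.1}$$
with optimal value $\phi^*$. We write $g_i^+:=\max\{g_i,0\}$.

Building on Nedić and Necoara [1], Pioon, Petrot and Nimana [2] solve (1.1) by alternating proximal gradient steps with feasibility steps along $\epsilon_n$-subgradients of the functions $g_i^+$. They assume summable tolerances and the error bound
$$\operatorname{dist}^2(\mathbf x,X)\le\frac cm\sum_{i=1}^m(g_i^+(\mathbf x))^2\qquad(\mathbf x\in X_0).\tag{1.2}$$
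For step sizes $(n+1)^{-a}$ with $a\in(1/2,1)$, they prove the rate $O(N^{a-1})$ for the best iterate. They suggest $\epsilon_n=\epsilon/(n+1)^b$ with $b>1$. In their experiments, where $b=2$, positive tolerances usually give shorter runtimes than exact subgradients, and they leave the best choice of tolerance as a question. We ask how far approximate subgradients can improve the rate at all.

Most analyses treat the tolerance as an error to be endured [2–4]. If an adversary picks the approximate subgradients, no worst-case gain is possible, since it may pick exact ones. For an $L$-Lipschitz convex function on a ball of radius $R$, the dimension-free minimax error after $N$ exact subgradients is $LR/\sqrt{N+1}$ [5, 6]. Parallel queries do not improve its order in high dimension [7, 8]. Any gain must therefore come from *selecting* the approximate subgradient.

Selection is an old idea. The $\epsilon$-descent method of Bertsekas and Mitter [9] (see also [10, Chapter XIII]) uses the shortest $\epsilon$-subgradient and reaches an $\epsilon$-optimal point in $O(LR/\epsilon)$ steps. Selection also allows one to minimize the function over balls of radius $\epsilon/(2L)$. Carmon et al. [11] showed that the complexity of a ball oracle of radius $r$ is $(R/r)^{2/3}$ up to logarithms, which here gives the exponent $2/3$. We are not aware of a better dimension-free exponent, or of a matching lower bound for selected approximate subgradients.

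We study methods that may solve convex programs over the $\epsilon_n$-subdifferentials in round $n$ (Definition 3.2). Put
$$r_n:=\sum_{j=n}^N\sqrt{\epsilon_j},\qquad \Phi_N(\delta):=\sum_{n=1}^{N+1}(\sqrt\delta+r_n)^4,\qquad\delta_N:=\min\{\delta\ge0:\Phi_N(\delta)\ge L^2R^2\},\tag{1.3}$$
where $r_{N+1}=0$. We prove that $\delta_N$ is exactly the dimension-free minimax error of the best output point after $N$ rounds. Zero tolerances give back $LR/\sqrt{N+1}$. For a constant tolerance, the optimal exponent is $2/5$ rather than $2/3$. For the tolerances suggested in [2], the critical value is $b=5/2$. These are bounds on information: the cost of making a selection is not counted.

The upper bound combines subgradient steps with the path $\nabla F(\mathbf x)=\theta\nabla F(\mathbf x_0)$. Dvurechensky and Nesterov [12] used this path, with a Cauchy–Schwarz type estimate, to gain a square root for self-concordant functions. The lower bound starts from Nemirovski's maximum of shifted linear forms in random directions [7, 8, 11]. Its new ingredient is to compose each form with a piecewise linear function whose kinks are matched to the tolerances.

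Section 2 collects notation and two basic facts. Section 3 describes the oracle and the optimal method. Section 4 proves the bounds and applies them to (1.1). Section 5 evaluates them in examples, and Section 6 lists what remains open.

## 2. Preliminaries

We denote by $P_C$ the projection onto a closed convex set $C$ and by $\iota_C$ its indicator function. For standard convex analysis we refer to [10].

Let $G:\mathbb R^k\to\mathbb R$ be convex, $\mathbf x\in\mathbb R^k$ and $\epsilon\ge0$. An *$\epsilon$-cut* of $G$ at $\mathbf x$ is an affine function $\ell\le G$ with $\ell(\mathbf x)\ge G(\mathbf x)-\epsilon$. The $\epsilon$-cuts form a compact convex set, and their slopes form the $\epsilon$-subdifferential $\partial_\epsilon G(\mathbf x)$. The *model* of $G$ at $\mathbf x$ is
$$M^G_{\mathbf x,\epsilon}(\mathbf y):=\max\{\ell(\mathbf y):\ell\text{ is an $\epsilon$-cut of $G$ at }\mathbf x\}.$$
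It is a real-valued convex minorant of $G$ that equals $G$ at $\mathbf x$. Its subgradients at $\mathbf y$ are the slopes of the cuts attaining the maximum, so they belong to $\partial_\epsilon G(\mathbf x)$.

The next statement is a variant of the classical formula for the approximate directional derivative [10, Chapter XI].

**Proposition 2.1.** *Put $A:=G(\mathbf x)-\epsilon$ and $\mathbf w_\tau:=\mathbf x+\tau(\mathbf y-\mathbf x)$. Then*
$$M^G_{\mathbf x,\epsilon}(\mathbf y)=A+\inf_{0<\tau\le1}\frac{G(\mathbf w_\tau)-A}{\tau}.\tag{2.1}$$
*The infimum is attained if $\epsilon>0$.*

*Proof.* Let $\mu$ be the infimum. Every $\epsilon$-cut satisfies
$$\tau\ell(\mathbf y)=\ell(\mathbf w_\tau)-(1-\tau)\ell(\mathbf x)\le G(\mathbf w_\tau)-(1-\tau)A.$$
This proves "$\le$" and shows that $\mu$ is finite.

The segment joining $(\mathbf x,A)$ and $(\mathbf y,A+\mu)$ misses the open convex set $\{(\mathbf w,t):t>G(\mathbf w)\}$. A separating hyperplane is not vertical, because $G$ is finite everywhere. It is thus the graph of an affine $\ell\le G$ with $\ell(\mathbf x)\ge A$ and $\ell(\mathbf y)\ge A+\mu$. This proves "$\ge$".

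If $\epsilon>0$, the quotient in (2.1) is continuous and tends to $+\infty$ as $\tau\downarrow0$, so the infimum is attained. □

**Proposition 2.2.** *Let $\mathbf u$ be uniform on the unit sphere of a $p$-dimensional subspace of $\mathbb R^k$. Let $V$ be a fixed subspace of dimension at most two, and let $\eta>0$. With probability at least $1-4e^{-p\eta^2/4}$, we have $|\langle\mathbf u,\mathbf w\rangle|\le\eta\|\mathbf w\|$ for all $\mathbf w\in V$.*

*Proof.* For a unit vector $\mathbf e$, the spherical cap bound [13, Lemma 2.2] gives $\Pr(|\langle\mathbf u,\mathbf e\rangle|\ge t)\le2e^{-pt^2/2}$. Apply it with $t=\eta/\sqrt2$ to an orthonormal basis of $V$. □

## 3. Algorithm and assumptions

We first consider the minimization of one function $F$ over $X_0$, with optimal value $F^*$. Functional constraints return in Theorem 4.10.

**Assumption 3.1.** *The set $X_0$ is the closed ball of radius $R$ centered at the origin, and $F:\mathbb R^k\to\mathbb R$ is convex and $L$-Lipschitz. The numbers $L,R>0$, $N\ge1$ and $\epsilon_1,\dots,\epsilon_N\ge0$ are known.*

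**Definition 3.2.** A *request* to a convex function $G$ is a triple $(\mathbf x,\epsilon,\chi)$. Here $\chi:\mathbb R^k\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, with $\chi(\mathbf y)/\|\mathbf y\|\to\infty$ as $\|\mathbf y\|\to\infty$. With $M:=M^G_{\mathbf x,\epsilon}$, the *answer* consists of the least-norm minimizer $\mathbf y$ of $M+\chi$, the value $M(\mathbf y)$ and the set $\partial M(\mathbf y)$.

An *$N$-round method* is a measurable, possibly randomized rule, defined for all sequences of answers, that acts as follows.

1. At the start of round $n$, it chooses finitely many *base points*, using the answers from earlier rounds.
2. It then makes requests $(\mathbf x,\epsilon,\chi)$ to $F$, where $\mathbf x$ is one of these base points and $0\le\epsilon\le\epsilon_n$. Each request may depend on all previous answers, including those of the current round.
3. After round $N$, it outputs a finite list of points of $X_0$.

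As in [2], the *error* is measured at the best point: it is the least value of $F-F^*$ on the list. The method has *size* $Q$ if the total number of base points, requests and output points never exceeds $Q$.

**Remark 3.3.** (i) The request $(\mathbf x,0,\iota_{\{\mathbf x\}})$ returns $F(\mathbf x)$ and $\partial F(\mathbf x)$.

(ii) Requests cover selection by any real-valued convex criterion $\Psi$. For $\mathbf d\in\partial_\epsilon F(\mathbf x)$, let $e(\mathbf d)\in[0,\epsilon]$ be the least $e$ with $\mathbf d\in\partial_eF(\mathbf x)$. Then
$$M(\mathbf y)=F(\mathbf x)+\max_{\mathbf d\in\partial_\epsilon F(\mathbf x)}\{\langle\mathbf d,\mathbf y-\mathbf x\rangle-e(\mathbf d)\}.$$
By Fenchel duality, the request with $\chi=\Psi^*(\mathbf x-\cdot)$ minimizes $\Psi+e$ over $\partial_\epsilon F(\mathbf x)$. Replacing $\Psi$ by $t\Psi$ minimizes $\Psi$ to within $\epsilon/t$. This includes the shortest $\epsilon$-subgradient and linear optimization over $\partial_\epsilon F(\mathbf x)$, to any precision.

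(iii) If $\|\mathbf y-\mathbf x\|\le\epsilon/(2L)$, every tangent to $F$ at $\mathbf y$ is an $\epsilon$-cut at $\mathbf x$, so $M(\mathbf y)=F(\mathbf y)$. One request therefore implements the ball oracle of [11] with this radius.

For $\theta,\epsilon>0$, let $\omega_{\theta,\epsilon}:\mathbb R\to\mathbb R$ be the convex $C^1$ function that vanishes at $0$ and has derivative
$$\omega_{\theta,\epsilon}'(\sigma)=\begin{cases}0&\text{if }\sigma\le\epsilon/\theta,\\ \theta-\epsilon/\sigma&\text{if }\sigma>\epsilon/\theta.\end{cases}\tag{3.1}$$
The following method runs a subgradient sequence and starts a path-following *branch* from each of its points.

**Algorithm 1: Branching approximate subgradient method.**

**Initialization:** Choose $\delta\ge0$ with $\Phi:=\Phi_N(\delta)\ge L^2R^2$. Put $\mathbf x_1:=\mathbf 0$ and
$$q_n:=(\sqrt\delta+r_n)^2,\qquad\alpha_n:=\frac{Rq_n}{L\sqrt\Phi}\qquad(n=1,\dots,N+1).$$

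**Round $n=1,\dots,N$:** Open branch $n$ by setting $(\mathbf y_n,\theta_n):=(\mathbf x_n,1)$. The base points are the current points $\mathbf y_1,\dots,\mathbf y_n$. Obtain $\mathbf s_n\in\partial F(\mathbf x_n)$ and compute
$$\mathbf x_{n+1}:=P_{X_0}(\mathbf x_n-\alpha_n\mathbf s_n).$$
If $\epsilon_n>0$, then for every $j\le n$ with $\theta_j>0$ obtain by one request
$$\mathbf z\in\operatorname*{argmin}_{\mathbf w\in X_0}\Big\{M^F_{\mathbf y_j,\epsilon_n}(\mathbf w)+\omega_{\theta_j,\epsilon_n}(\langle\mathbf s_j,\mathbf y_j-\mathbf w\rangle)\Big\},\tag{3.2}$$
and replace $(\mathbf y_j,\theta_j)$ by $\big(\mathbf z,\ \omega'_{\theta_j,\epsilon_n}(\langle\mathbf s_j,\mathbf y_j-\mathbf z\rangle)\big)$.

**Output:** The points $\mathbf y_1,\dots,\mathbf y_N$ and $\mathbf y_{N+1}:=\mathbf x_{N+1}$.

## 4. Complexity results

The first subsection analyzes the branches and constructs the hard functions. The second proves the matching bounds, and the third derives rates.

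### 4.1. Technical lemmas

We begin by showing that a branch stays exactly on its path.

**Lemma 4.1.** *Let $\theta,\epsilon>0$, and let $\mathbf y$ minimize $F-\theta\langle\mathbf s,\cdot\rangle$ over $X_0$. Let $\mathbf z$ solve (3.2) with the data $(\mathbf y,\theta,\mathbf s,\epsilon)$. Put $\sigma:=\langle\mathbf s,\mathbf y-\mathbf z\rangle$ and $\theta':=\omega'_{\theta,\epsilon}(\sigma)$. Then $\mathbf z$ minimizes $F-\theta'\langle\mathbf s,\cdot\rangle$ over $X_0$. If $\theta'>0$, then $\sigma>0$ and $(\theta-\theta')\sigma=\epsilon$.*

*Proof.* The last assertion follows from (3.1), which also gives $(\theta-\theta')\sigma\le\epsilon$ in every case.

Put $\tilde F:=F-\theta'\langle\mathbf s,\cdot\rangle$. Its model at $\mathbf y$ is $\tilde M=M^F_{\mathbf y,\epsilon}-\theta'\langle\mathbf s,\cdot\rangle$. The optimality condition for (3.2) says that $\mathbf z$ minimizes $\tilde M$ over $X_0$. By Proposition 2.1, there is $\tau\in(0,1]$ such that $\mathbf w:=\mathbf y+\tau(\mathbf z-\mathbf y)\in X_0$ satisfies
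$$\tilde F(\mathbf w)=\tau\tilde M(\mathbf z)+(1-\tau)(\tilde F(\mathbf y)-\epsilon).$$

Suppose that $\tau<1$. Since $\tilde M(\mathbf z)\le\tilde M(\mathbf w)\le\tilde F(\mathbf w)$, we get $\tilde F(\mathbf w)\le\tilde F(\mathbf y)-\epsilon$. On the other hand, the minimality of $\mathbf y$ gives $F(\mathbf w)-F(\mathbf y)\ge-\theta\tau\sigma$, so
$$\tilde F(\mathbf w)-\tilde F(\mathbf y)\ge-\tau(\theta-\theta')\sigma\ge-\tau\epsilon>-\epsilon.$$
This is a contradiction. Hence $\tau=1$ and $\tilde F(\mathbf z)=\tilde M(\mathbf z)$. As $\tilde M\le\tilde F$, the point $\mathbf z$ minimizes $\tilde F$ over $X_0$. □

**Lemma 4.2.** *Let $\mathbf x^*$ minimize $F$ over $X_0$, choose any $\mathbf s_{N+1}\in\partial F(\mathbf x_{N+1})$, and put $U_n:=\langle\mathbf s_n,\mathbf x_n-\mathbf x^*\rangle\ge0$. If the output $\mathbf y_n$ is not optimal, then*
$$\sqrt{F(\mathbf y_n)-F^*}+r_n\le\sqrt{U_n}.$$

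*Proof.* For $n=N+1$ this is the subgradient inequality. Let $n\le N$. The point $\mathbf x_n$ minimizes $F-\langle\mathbf s_n,\cdot\rangle$, so Lemma 4.1 applies inductively along branch $n$. Since the output is not optimal, the final parameter $\theta_n$ is positive, and
$$0<F(\mathbf y_n)-F^*\le\theta_n\bar\sigma,\qquad\bar\sigma:=\langle\mathbf s_n,\mathbf y_n-\mathbf x^*\rangle .$$
For $j=n,\dots,N$, let $\lambda_j$ and $\sigma_j$ be the decreases of the parameter and of $\langle\mathbf s_n,\cdot\rangle$ along this branch in round $j$. Both are nonnegative and $\lambda_j\sigma_j=\epsilon_j$. (Both vanish when $\epsilon_j=0$.) Moreover,
$$\theta_n+\sum_{j=n}^N\lambda_j=1,\qquad\bar\sigma+\sum_{j=n}^N\sigma_j=U_n.$$
The Cauchy–Schwarz inequality gives $\sqrt{\theta_n\bar\sigma}+\sum_j\sqrt{\lambda_j\sigma_j}\le\sqrt{U_n}$. □

For the lower bound, we need a condition under which a model is unaffected by the function beyond a given point.

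**Lemma 4.3.** *Let $K\le G_0\le G$ be real-valued convex functions, let $\mathbf w_\tau:=\mathbf x+\tau(\mathbf y-\mathbf x)$, and let $\tau_0\in(0,1]$. Suppose that $G(\mathbf w_\tau)=G_0(\mathbf w_\tau)$ for $0\le\tau\le\tau_0$. If $\tau_0<1$, suppose also that*
$$K(\mathbf w_{\tau_0})=G_0(\mathbf w_{\tau_0}),\qquad K(\mathbf x)\le G(\mathbf x)-\epsilon.$$
*Then $M^G_{\mathbf x,\epsilon}(\mathbf y)=M^{G_0}_{\mathbf x,\epsilon}(\mathbf y)$.*

*Proof.* Put $A:=G(\mathbf x)-\epsilon=G_0(\mathbf x)-\epsilon$. For $\tau_0<\tau\le1$, the convexity of $K$ gives
$$G_0(\mathbf w_{\tau_0})=K(\mathbf w_{\tau_0})\le\frac{\tau_0}\tau G_0(\mathbf w_\tau)+\Big(1-\frac{\tau_0}\tau\Big)A.$$
Therefore
$$\frac{G_0(\mathbf w_{\tau_0})-A}{\tau_0}\le\frac{G_0(\mathbf w_\tau)-A}\tau\le\frac{G(\mathbf w_\tau)-A}\tau .$$
For both functions, the infimum in (2.1) can thus be restricted to $(0,\tau_0]$, where the quotients coincide. □

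**The hard functions.** In the rest of this subsection, $L=R=1$ and $0<\delta<\delta_N$. In particular, $\Phi_N(\delta_N)=1$. Put
$$\gamma:=\frac{\sqrt{\delta_N}-\sqrt\delta}{2(N+1)},\qquad\eta:=\frac{\gamma\sqrt\delta}3,$$
$$a_n:=\sqrt{\epsilon_n}+2\gamma\quad(n\le N),\qquad a_{N+1}:=\sqrt\delta+2\gamma,\qquad h_n:=\sum_{i=n}^{N+1}a_i,\qquad h_{N+2}:=0.$$
For $n\le N+1$ we have $\sqrt\delta\le h_n\le\sqrt{\delta_N}+r_n$. Hence
$$\sum_{n=1}^{N+1}h_n^4\le1,\qquad\gamma\le h_n\le1.\tag{4.1}$$

For $j=1,\dots,N+1$, define
$$\psi_j(t):=\sum_{i=j}^{N+1}a_i\,(t-h_{i+1})^+,\qquad\psi_0:=\psi_1.$$
For $j\ge1$, the function $\psi_j$ is convex, nondecreasing and $h_j$-Lipschitz, and it vanishes on $(-\infty,0]$. We have $\psi_j\ge\psi_{j+1}$. For $j\le n\le N$, the functions $\psi_j$ and $\psi_{n+1}$ agree on $(-\infty,h_{n+1}]$.

Given orthonormal vectors $\mathbf u_1,\dots,\mathbf u_{N+1}$, put
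$$z_0(\mathbf w):=\|\mathbf w\|-1,\qquad z_j(\mathbf w):=h_j-\gamma-\frac{\langle\mathbf u_j,\mathbf w\rangle}{h_j}\quad(j\ge1),$$
$$F_n:=\max_{0\le j\le n}\psi_j\circ z_j,\qquad F:=F_{N+1}.\tag{4.2}$$
These functions are convex, nonnegative and $1$-Lipschitz, and $F_n$ depends only on $\mathbf u_1,\dots,\mathbf u_n$. By (4.1), the point $\mathbf x^*:=\sum_jh_j^2\mathbf u_j$ lies in $X_0$. Every $z_j$ is nonpositive there, so $F^*=F(\mathbf x^*)=0$.

We call a point $\mathbf w$ *$j$-blind* if $|\langle\mathbf u_j,\mathbf w\rangle|<\eta(1+\|\mathbf w\|)$.

**Lemma 4.4.** *If $\mathbf w$ is $j$-blind, then*
$$z_j(\mathbf w)\le\max\{h_j,z_0(\mathbf w)\},\qquad\max\{z_0(\mathbf w),z_j(\mathbf w)\}>h_j-2\gamma .$$
*If $\mathbf w$ is $(N+1)$-blind, then $F(\mathbf w)>\delta$.*

*Proof.* Since $\eta/h_j\le\gamma/3$, we have $|z_j(\mathbf w)-h_j+\gamma|<\gamma(1+\|\mathbf w\|)/3$. If $\|\mathbf w\|\le2$, this gives $h_j-2\gamma<z_j(\mathbf w)<h_j$. If $\|\mathbf w\|>2$, then $z_0(\mathbf w)>1\ge h_j$ and
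$$z_j(\mathbf w)<1+\gamma(\|\mathbf w\|-2)/3\le z_0(\mathbf w).$$
This proves both inequalities. For $j=N+1$, the second one yields $F(\mathbf w)\ge\psi_{N+1}(\sqrt\delta)=a_{N+1}\sqrt\delta>\delta$. □

The next lemma shows that a round reveals at most one new direction, however its requests are chosen.

**Lemma 4.5.** *Let $1\le n\le N$, $0\le\epsilon\le\epsilon_n$, and let $\mathbf x$ be $n$-blind. Let $\mathbf y$ be the point returned by a request $(\mathbf x,\epsilon,\chi)$ to $F_n$. Suppose that every point of the segment $[\mathbf x,\mathbf y]$ is $j$-blind for all $j>n$. Then the same request to $F$ has the same answer.*

*Proof.* Put $H:=\max_{0\le j\le n}z_j$ and $K:=\psi_{n+1}\circ H$. The function $K$ is convex, and
$$F_n\ge\psi_n\circ H=K+a_n(H-h_{n+1})^+.\tag{4.3}$$
We record three facts.

(a) If $H(\mathbf w)\le h_{n+1}$, then $F_n(\mathbf w)=K(\mathbf w)$. Indeed, $\psi_j=\psi_{n+1}$ on $(-\infty,h_{n+1}]$ for $j\le n$.

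(b) If $H(\mathbf w)\ge h_{n+1}$ and $\mathbf w$ is $j$-blind for all $j>n$, then $F(\mathbf w)=F_n(\mathbf w)$. Indeed, for $j>n$ Lemma 4.4 gives $z_j(\mathbf w)\le H(\mathbf w)$, so $\psi_j(z_j(\mathbf w))\le K(\mathbf w)\le F_n(\mathbf w)$.

(c) By Lemma 4.4, $H(\mathbf x)>h_n-2\gamma=h_{n+1}+\sqrt{\epsilon_n}$. Hence (4.3) gives $K(\mathbf x)\le F_n(\mathbf x)-\epsilon_n$.

Move from $\mathbf x$ to $\mathbf y$ along $\mathbf w_\tau$. Let $\tau_0$ be the first $\tau\in[0,1]$ with $H(\mathbf w_\tau)=h_{n+1}$, and let $\tau_0=1$ if there is none. By (c), $\tau_0>0$. Facts (a)–(c) verify the hypotheses of Lemma 4.3 for $K\le F_n\le F$. Thus the models $M:=M^F_{\mathbf x,\epsilon}$ and $M_0:=M^{F_n}_{\mathbf x,\epsilon}$ agree at $\mathbf y$. Blindness of the whole segment is an open condition on its endpoint, so the same argument shows that they agree near $\mathbf y$.

Since $F\ge F_n$ and $F(\mathbf x)=F_n(\mathbf x)$, we also have $M\ge M_0$ everywhere. Consequently, the minimizers of $M+\chi$ form a subset of the minimizers of $M_0+\chi$, and this subset contains $\mathbf y$. So $\mathbf y$ is the least-norm minimizer of both. The values and subdifferentials at $\mathbf y$ agree as well. □

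### 4.2. The minimax error

**Theorem 4.6.** *Under Assumption 3.1, the following statements hold in every dimension.*

*(i) Algorithm 1 has error at most $\delta$. In particular, the choice $\delta=\delta_N$ gives error at most $\delta_N$.*

*(ii) Let $\Phi_N(\delta)\ge L^2R^2$. There is a randomized method with one base point and at most two requests per round, and a single output point, whose error exceeds $\delta$ with probability at most $LR/\sqrt{\Phi_N(\delta)}$.*

*Proof.* Define $\mathbf x_{N+2}$ by one more subgradient step, for the analysis only. Since the projection is nonexpansive,
$$2\alpha_nU_n\le\|\mathbf x_n-\mathbf x^*\|^2-\|\mathbf x_{n+1}-\mathbf x^*\|^2+\alpha_n^2L^2.$$
Summing and using $\sum_nq_n^2=\Phi$ gives $\sum_n\alpha_nU_n\le R^2$, that is,
$$\sum_{n=1}^{N+1}q_nU_n\le LR\sqrt\Phi\le\Phi.\tag{4.4}$$
Call $n$ *bad* if $F(\mathbf y_n)-F^*>\delta$. By Lemma 4.2, a bad index satisfies $U_n>q_n$. If all indices were bad, the left side of (4.4) would exceed $\Phi$. This proves (i).

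For (ii), draw $\nu$ with $\Pr(\nu=n)=q_n^2/\Phi$. Take only the subgradient steps before round $\nu$, then run only branch $\nu$, and output $\mathbf y_\nu$. By (4.4),
$$\Pr(\nu\text{ is bad})\le\frac1\Phi\sum_nq_nU_n\le\frac{LR}{\sqrt\Phi}.\qquad\square$$

We now show that the guarantee in (i) cannot be improved by any amount.

**Theorem 4.7.** *Let $0<\delta<\delta_N$, $\beta\in(0,1)$, $Q\ge1$ and $k\ge(N+1)p$, where*
$$p:=\left\lceil\frac{144(N+1)^2L^2R^2}{\delta(\sqrt{\delta_N}-\sqrt\delta)^2}\,\log\frac{4(N+1)Q}\beta\right\rceil .$$
*For every randomized $N$-round method of size $Q$ in $\mathbb R^k$, there is a function $F$ satisfying Assumption 3.1, with $F^*=0$, on which the error exceeds $\delta$ with probability at least $1-\beta$.*

*Proof.* Replacing $F$ by $F(R\,\cdot)/(LR)$ divides tolerances, errors and $\delta_N$ by $LR$. We may therefore assume that $L=R=1$. Then $p\ge4\eta^{-2}\log(4(N+1)Q/\beta)$.

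Choose $N+1$ mutually orthogonal subspaces of dimension $p$. Draw $\mathbf u_j$ uniformly from the unit sphere of the $j$th subspace, independently for different $j$, and define $F_n$ and $F$ by (4.2).

Fix the random seed of the method. Consider the *simulated run*, in which the requests of round $n$ are answered using $F_n$. In this run:

- a base point of round $n$ depends only on $\mathbf u_1,\dots,\mathbf u_{n-1}$, so its span is independent of $\mathbf u_j$ for $j\ge n$;
- for a request of round $n$ with base point $\mathbf x$ and returned point $\mathbf y$, the space $\operatorname{span}\{\mathbf x,\mathbf y\}$ is independent of $\mathbf u_j$ for $j>n$;
- the span of an output point is independent of $\mathbf u_{N+1}$.

This lists at most $(N+1)Q$ pairs $(V,j)$, each with $\dim V\le2$. By Proposition 2.2 and a union bound, with probability at least $1-\beta$ every point of $V$ is $j$-blind for every listed pair.

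On this event, Lemma 4.5 and induction over the requests show that the run on $F$ coincides with the simulated run. All output points are $(N+1)$-blind, so the error exceeds $\delta$ by Lemma 4.4.

This holds for every seed. By Fubini's theorem, some fixed choice of $\mathbf u_1,\dots,\mathbf u_{N+1}$ gives error greater than $\delta$ with probability at least $1-\beta$ over the seed. □

Theorems 4.6 and 4.7 are the precise sense in which $\delta_N$ is the dimension-free minimax error. With the other parameters fixed, the lower bound allows $Q$ to grow exponentially in $k$. It therefore also covers any polynomial-time selection procedure that accesses the approximate subdifferentials through requests.

### 4.3. Rate analysis

**Corollary 4.8.** *Let $\epsilon_n=\epsilon\in(0,LR]$ for all $n$, and let $0\le\delta\le LR$. The least $N\ge1$ with $\delta_N\le\delta$ is, up to absolute constant factors,*
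$$\min\{(LR/\delta)^2,\ (LR/\epsilon)^{2/5}\}.$$
*For $\delta=0$, it is the least $N$ with $1^4+\dots+N^4\ge(LR/\epsilon)^2$. This number is asymptotic to $(5L^2R^2/\epsilon^2)^{1/5}$ as $LR/\epsilon\to\infty$.*

*Proof.* Here $\Phi_N(\delta)=\sum_{j=0}^N(\sqrt\delta+j\sqrt\epsilon)^4$. This lies between $N\delta^2+\epsilon^2N^5/5$ and $16N\delta^2+8\epsilon^2N^5$. Also, $\sum_{j\le N}j^4\sim N^5/5$. □

For an infinite sequence of tolerances, a single series governs the behavior.

**Corollary 4.9.** *Let*
$$S:=\sum_{n=1}^\infty\Big(\sum_{j=n}^\infty\sqrt{\epsilon_j}\Big)^4\in[0,\infty].$$

*(i) If $S>L^2R^2$, then $\delta_N=0$ for all large $N$.*

*(ii) If $S<L^2R^2$, then $\sqrt N\,\delta_N\to\sqrt{L^2R^2-S}$.*

*(iii) For $\epsilon_n=\epsilon/(n+1)^b$ with $\epsilon>0$, we have $S=\infty$ if and only if $b\le5/2$.*

*Proof.* By monotone convergence, $\Phi_N(0)\uparrow S$. This proves (i).

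For (ii), put $\rho_n:=\sum_{j\ge n}\sqrt{\epsilon_j}$ and fix $\kappa\ge0$. We claim that
$$\Phi_N\big(\kappa/\sqrt{N+1}\big)\to\kappa^2+S.\tag{4.5}$$
The inequality $(t+r)^4\ge t^4+r^4$ bounds the left side from below by $\kappa^2+\Phi_N(0)$.

For each $\xi>0$, there is $C_\xi$ such that $(t+r)^4\le(1+\xi)t^4+C_\xi r^4$ for all $t,r\ge0$. Apply this to the terms with $n>J$. Each of the first $J$ terms tends to $\rho_n^4$. The upper limit in (4.5) is thus at most
$$S+(1+\xi)\kappa^2+C_\xi\sum_{n>J}\rho_n^4.$$
Letting $J\to\infty$ and then $\xi\to0$ proves (4.5). Since $\Phi_N$ is increasing, (ii) follows by taking $\kappa$ on either side of $\sqrt{L^2R^2-S}$.

In (iii), $\rho_n=\infty$ for $b\le2$, and $\rho_n$ is of order $n^{1-b/2}$ for $b>2$. The series $\sum_n n^{4-2b}$ converges exactly when $b>5/2$. □

We now return to (1.1). Given $F$ with $0\le F\le2LR$ on the ball of radius $R$, consider
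$$\begin{aligned}&\text{minimize}&&\phi(\mathbf x,t):=t,\\&\text{subject to}&&\|\mathbf x\|\le R,\quad|t|\le2LR,\quad g(\mathbf x,t):=F(\mathbf x)-t\le0.\end{aligned}\tag{4.6}$$
The first two constraints define the simple set, and $m=1$. Raising $t$ by $g^+(\mathbf x,t)$ restores feasibility, so (1.2) holds with $c=1$. Infeasible points can have $\phi<\phi^*$, so we measure the error by $\phi-\phi^*+g^+$.

**Theorem 4.10.** *Let $\delta,\beta,Q,k$ be as in Theorem 4.7. Consider a randomized $N$-round method of size $Q$ in $\mathbb R^{k+1}$ that knows $\phi$ and the simple set of (4.6). At a base point $\mathbf v$ of round $n$, allow it to make requests*

- *to $g$, with any tolerance $\epsilon\le\epsilon_n$;*
- *to $g^+$, with any tolerance $\epsilon\le\min\{\epsilon_n,g^+(\mathbf v)\}$.*

*Then there is a problem (4.6), with $F$ convex and $L$-Lipschitz, on which all output points satisfy $\phi-\phi^*+g^+>\delta$ with probability at least $1-\beta$.*

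*Proof.* Use the rescaled functions (4.2). They satisfy $0\le F\le2LR$ on the ball. We have $\phi^*=0$ and
$$\phi(\mathbf x,t)+g^+(\mathbf x,t)\ge F(\mathbf x).$$
It therefore suffices to extend Lemma 4.5 to the new requests, with blindness referring to the $\mathbf x$-component. The proof of Theorem 4.7 then applies unchanged.

For requests to $g$, apply Lemma 4.3 to $K-t\le F_n-t\le F-t$, with the same $\tau_0$ as in Lemma 4.5.

For requests to $g^+$, apply it to the positive parts of these three functions. The required equalities persist on taking positive parts. At the base point $\mathbf v=(\mathbf x,t)$, fact (c) and the restriction on $\epsilon$ give
$$(K(\mathbf x)-t)^+\le\max\{g(\mathbf v)-\epsilon_n,0\}\le g^+(\mathbf v)-\epsilon,$$
which is the remaining hypothesis. The last paragraph of the proof of Lemma 4.5 needs no change. □

**Remark 4.11.** (i) Each iteration of the method of [2] is one round, with its intermediate point $\mathbf v_n$ as the base point. Theorem 4.10 applies to it for arbitrary step sizes, whenever its approximate subgradients are selected by the permitted requests. If $b>5/2$ and $L^2R^2>S$, the dimension-free rate cannot be better than $N^{-1/2}$.

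(ii) The rate $O(N^{a-1})$ of [2] also holds for our error measure. For $m=1$, inequality (4.19) of [2] has the form
$$2\alpha_n(\phi(\mathbf x_n)-\phi^*)+C^{-1}g^+(\mathbf v_n)^2\le\|\mathbf v_n-\mathbf x^*\|^2-\|\mathbf v_{n+1}-\mathbf x^*\|^2+C(\alpha_n^2+\epsilon_n)$$
in the notation of that paper. Its update gives $\|\mathbf x_n-\mathbf v_n\|\le g^+(\mathbf v_n)$. Since $g$ is Lipschitz, Young's inequality yields $2\alpha_ng^+(\mathbf x_n)\le C^{-1}g^+(\mathbf v_n)^2+O(\alpha_n^2)$, and summing gives the claim. In the setting of (i), the exponents $1-a$ thus approach the best possible value as $a\downarrow1/2$.

(iii) Requests to $g$ include requests to $F$. Algorithm 1 therefore attains error $\delta_N$ on (4.6), with one extra round to evaluate $t=F(\mathbf y_n)$. For $b\le5/2$, it solves (4.6) exactly in finitely many rounds.

(iv) The condition $\epsilon\le g^+(\mathbf v)$ cannot be dropped. Consider any problem (1.1) with $m=1$ that satisfies (1.2), and suppose that $g^+(\mathbf v)<\epsilon$. The tangents $\ell$ to $g^+$ at points of $X_0$ are uniformly bounded at $\mathbf v$. Hence, for some $\mu\in(0,1]$, all the functions $\mu\ell$ are $\epsilon$-cuts at $\mathbf v$, and
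$$\mu g^+\le M^{g^+}_{\mathbf v,\epsilon}\le g^+\quad\text{on }X_0.$$
Let $B$ be a Lipschitz constant of $\phi$ on $X_0$, and let $0<\nu<\mu/(B\sqrt c)$. By (1.2), the function $M^{g^+}_{\mathbf v,\epsilon}+\nu\phi$ exceeds $\nu\phi^*$ on $X_0\setminus X$, and it equals $\nu\phi$ on $X$. So the single request with $\chi=\nu\phi+\iota_{X_0}$ returns an optimal solution.

## 5. Numerical example

We evaluate (1.3) for $L=R=1$. The numbers below come from the formula, not from timed experiments. Table 1 treats constant tolerances, using Corollary 4.8.

**Table 1.** Rounds needed for an exact minimizer, and the minimax error of exact subgradients after the same number of rounds.

| Tolerance $\epsilon$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|
| Least $N$ with $\delta_N=0$ | 9 | 55 | 347 |
| $1/\sqrt{N+1}$ | 0.316 | 0.134 | 0.054 |

Next take $\epsilon_n=\epsilon/(n+1)^2$, the sequence tested in [2]. Then
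$$\log\frac{N+2}{n+1}\le\frac{r_n}{\sqrt\epsilon}\le\log\frac{N+1}n.$$
Since $\int_0^1\log^4(1/t)\,dt=24$, we obtain $\Phi_N(0)\sim24\epsilon^2N$. An exact minimizer therefore takes asymptotically $1/(24\epsilon^2)$ rounds as $\epsilon\to0$.

Finally take $\epsilon_n=\epsilon/(n+1)^3$. Now $\rho_n\le2\sqrt{\epsilon/n}$, so $S\le8\pi^2\epsilon^2/3<27\epsilon^2$. For $\epsilon=0.1$, Corollary 4.9 gives $\delta_N\ge0.85/\sqrt N$ for all large $N$. Here the best selection eventually improves on exact subgradients by at most 15 percent.

## 6. Conclusions

When approximate subgradients are selected by convex programs and only rounds are counted, their dimension-free worst-case value is given exactly by (1.3). For polynomially decaying tolerances, $b=5/2$ separates finite termination for all $L,R$ from the classical rate $N^{-1/2}$ for large $LR$. The accelerating method differs from that of [2], and its requests may be expensive, so our results do not explain the runtimes reported there.

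Three questions remain open. We do not know whether a deterministic method with one base point per round can attain $\delta_N$. Our lower bound does not cover an oracle that hands over a complete description of $\partial_\epsilon F(\mathbf x)$. Finally, we have no matching upper bound when many constraints $g_i$ can only be queried separately.
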